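\documentclass[pra,notitlepage]{revtex4}

\usepackage{amsmath,amssymb}
\usepackage{theorem}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\Box$\end{trivlist}}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\ep}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of a characterization of the weighted Kubo-Ando geometric
means via Hadamard's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\centerline{\textbf{Abstract}}
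\vspace{.3cm}
Consider a non-zero, unitarily covariant map that sends pairs of positive
semi-definite matrices, of every size, to positive semi-definite matrices.
Frenkel, Mosonyi, Vrana and Weiner showed that if such a map respects direct sums
and tensor products and is asymptotically bounded by arithmetic means, then it
agrees with a weighted Kubo-Ando geometric mean on positive definite pairs. Their
proof uses a minimax theorem, Schur-Weyl duality, the method of types and an
identity for inverse transposes. We prove the theorem in about a page from the
equality case of Hadamard's determinant inequality. The arithmetic mean bound
enters only through a single-copy inequality for quadratic forms. Independently of
this, we give an elementary proof of the same authors' theorem on the maximality of
the Kubo-Ando geometric means among the bounds for a composite hypothesis with two
elements, and we deduce the version of their characterization that allows
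restricted domains.
\end{abstract}

\maketitle

\section{Motivation and overview}
\label{sec:intro}

\subsection{Quantum state discrimination}

Suppose that one hypothesis in an i.i.d.~state discrimination problem consists of
two states $A$ and $B$ on a finite-dimensional Hilbert space. The worst-case error
probability under this hypothesis is bounded from below by that of any single
positive semi-definite (PSD) operator $C$ satisfying
\begin{align}\label{eq:sup}
\Tr C^{\otimes n}X\le\max\{\Tr A^{\otimes n}X,\,\Tr B^{\otimes n}X\},
\qquad X\ge 0,\quad n\in\bN .
\end{align}
Each such $C$ therefore gives a single-copy bound on the error exponents. This
method goes back to Mosonyi, Szil\'agyi and Weiner \cite{MSW}, who took for $C$ the
geometric mean of $A$ and $B$. More generally, one can take any of the
\emph{weighted Kubo-Ando geometric means} \cite{KA}
\begin{align}\label{eq:KA}
B\#_tA:=B^{1/2}\big(B^{-1/2}AB^{-1/2}\big)^tB^{1/2},\qquad t\in[0,1].
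\end{align}
For singular arguments, $B\#_tA$ is defined as the decreasing limit of
$(B+\ep I)\#_t(A+\ep I)$ as $\ep\searrow0$. Frenkel, Mosonyi, Vrana and Weiner
\cite{FMVW} proved that no better choice exists: every PSD solution of
\eqref{eq:sup} lies below some $B\#_tA$. From this they derived an axiomatic
description of the means \eqref{eq:KA}, which is our main subject.

\subsection{Operator geometric means}

We use the terminology of \cite{FMVW}. A \emph{$2$-variable positive operator
function} $G$ has a non-empty domain $\dom(G)$, consisting of pairs $(A,B)$ of PSD
matrices of a common size, and $G(A,B)$ is a PSD matrix of that size. It is required
that $G(UAU^*,UBU^*)=UG(A,B)U^*$ for all unitaries $U$, so $G$ can be evaluated on
any finite-dimensional Hilbert space. In this identity and in (1)--(2) below, it is
part of the requirement that $\dom(G)$ is closed under the operation in question.
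\begin{enumerate}
\item[(1)] $G$ is \emph{block additive} if
$G(A\oplus A',B\oplus B')=G(A,B)\oplus G(A',B')$. It is \emph{block superadditive}
if this holds with $\ge$ in place of equality.

\item[(2)] $G$ is \emph{strongly tensor multiplicative} if
$G(A\otimes A',B\otimes B')=G(A,B)\otimes G(A',B')$. It is \emph{scalar tensor
multiplicative} if this holds when $A$ and $B$ are $1\times1$, and \emph{tensor
multiplicative} if $G(A^{\otimes n},B^{\otimes n})=G(A,B)^{\otimes n}$ for all $n$.

\item[(3)] $G$ is \emph{asymptotically individually AM bounded} if for each
$(A,B)\in\dom(G)$ there are numbers $p_n,q_n\ge0$ such that $C=G(A,B)$ satisfies
\begin{align}\label{eq:AM}
C^{\otimes n}\le p_nA^{\otimes n}+q_nB^{\otimes n},\quad n\in\bN,
\qquad\qquad \limsup_{n\to\infty}\,(p_n+q_n)^{1/n}\le1 .
\end{align}
\end{enumerate}
For example, (3) holds for a tensor multiplicative $G$ that obeys the
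\emph{AM-GM inequality} $G(A,B)\le tA+(1-t)B$ with some $t\in[0,1]$.

\subsection{Overview of results}

Our aim is a short proof of the following result, which is
\cite[Theorem I.1]{FMVW}.

\begin{thm}\label{thm:main}
Let $G$ be a $2$-variable positive operator function that is defined on all pairs
of PSD matrices of equal size and is not identically zero. Assume that $G$ is block
additive, strongly tensor multiplicative and asymptotically individually AM
bounded. Then there is a $t\in[0,1]$ such that
\begin{align*}
G(A,B)=B\#_tA
\end{align*}
for all positive definite $A,B$. If $G$ is also continuous on monotone decreasing
sequences, then the equality holds for all PSD $A,B$.
\end{thm}

The proof in \cite{FMVW} establishes two opposite operator inequalities. For
$G(A,B)\le B\#_tA$, a weight is found by a minimax argument (Theorem III.1 and
Proposition IV.5 there), the inequality is proved by Schur-Weyl duality and the
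method of types (Theorem V.1), and the weight is made independent of the pair by
compactness (Theorem V.8). The opposite inequality comes from showing, with
determinants and cofactor matrices, that $G$ commutes with the inverse transpose
(Section VI).

Our proof, in Section \ref{sec:exact}, needs neither operator inequality. We read
off $t$ from the $1\times1$ case and diagonalize $A$ and $B$ by a congruence. In
these coordinates, a rescaling shows that the \emph{diagonal entries} of $G(A,B)$
are at most those of the diagonal matrix $B\#_tA$. The two matrices have the same
determinant, so Hadamard's inequality forces them to be equal. Of the steps of
\cite{FMVW} listed above we retain only the determinant identity
\cite[Lemma VI.4]{FMVW}, whose short proof is included.

The maximality theorem for \eqref{eq:sup} is thus not needed for Theorem
\ref{thm:main}. As it is the statement relevant to hypothesis testing, we give it
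an elementary proof as well, in Sections \ref{sec:classical} and \ref{sec:max}.
There we separate two convex sets in the plane, and replace Schur-Weyl duality by
the well-known pinching argument of Hiai and Petz \cite{HP} and M.~Hayashi
\cite{Hayashi}. This also yields \cite[Theorem VI.7]{FMVW}, the form of Theorem
\ref{thm:main} in which $G$ need not be defined everywhere. These theorems are all
due to \cite{FMVW}, and our contribution lies in the proofs. No result of that
paper is assumed.

Some further work is related. Joint homogeneity and the determinant identity, the
two algebraic properties that we use, are among the axioms of Ando, Li and Mathias
\cite{ALM}. T.~Hayashi \cite{THayashi} characterized the geometric mean by AM-GM
type inequalities under different structural assumptions. Peregudin
\cite[Section 2]{Peregudin} recalls that $B\#_{1/2}A$ gives a maximal quadratic
minorant of $v\mapsto(\inner{v}{Av}\inner{v}{Bv})^{1/2}$, although a largest one
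need not exist. Lemma \ref{lemma:det} below singles out this minorant by its
determinant. Roy \cite[Theorem 4.16]{Roy} recently represented, through complex
interpolation, the multivariate maps on positive definite matrices that preserve
order and respect unitary conjugation, direct sums and tensor products. That result
assumes monotonicity, and the two-variable case is discussed there again in terms
of tensor powers and inverse transposes.

\section{Preliminaries}
\label{sec:prelim}

Hilbert spaces are complex and, except in Remark \ref{rem:infinite},
finite-dimensional. We write $\bN=\{1,2,\ldots\}$ and set $0^0:=1$ for scalars.
Inequalities between operators refer to the PSD order. Recall that $0\le A\le A'$
implies $A^{\otimes n}\le (A')^{\otimes n}$.

\emph{Hadamard's inequality} states that a PSD $d\times d$ matrix $Y$ satisfies
\begin{align}\label{eq:Hadamard}
\det Y\le Y_{11}\cdots Y_{dd},
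\end{align}
and that a positive definite $Y$ attains equality only if it is diagonal. Indeed,
the singular case is trivial, and in the positive definite case a diagonal
congruence makes all $Y_{ii}$ equal to $1$. The eigenvalues then have average $1$,
so their product is at most $1$, with equality only for $Y=I$.

We also need the tensor power trick, in the form in which it is used in
\cite{FMVW}.

\begin{lemma}\label{lemma:root}
For PSD operators $A,B,C$, condition \eqref{eq:AM} implies \eqref{eq:sup}. In
particular, it implies
\begin{align}\label{eq:single}
\inner{v}{Cv}\le\max\{\inner{v}{Av},\inner{v}{Bv}\}\qquad\text{for every vector }v.
\end{align}
\end{lemma}
\begin{proof}
Pairing \eqref{eq:AM} for $nk$ copies with $X^{\otimes k}$ gives
\begin{align*}
(\Tr C^{\otimes n}X)^k\le(p_{nk}+q_{nk})
\max\{\Tr A^{\otimes n}X,\Tr B^{\otimes n}X\}^k .
\end{align*}
Take $k$-th roots and let $k\to\infty$. The case $n=1$,
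$X=|v\rangle\langle v|$ is \eqref{eq:single}.
\end{proof}

\section{Exact characterization of the weighted Kubo-Ando geometric means}
\label{sec:exact}

\begin{lemma}\label{lemma:det}
Let $A,B$ be positive definite $d\times d$ matrices and $t\in[0,1]$. If $C\ge0$
satisfies
\begin{align}\label{eq:minorant}
\inner{v}{Cv}\le\inner{v}{Av}^t\inner{v}{Bv}^{1-t},\qquad v\in\bC^d,
\end{align}
then $\det C\le(\det A)^t(\det B)^{1-t}$, and equality implies $C=B\#_tA$.
\end{lemma}
\begin{proof}
Let $S:=B^{-1/2}U$, where the unitary $U$ diagonalizes $B^{-1/2}AB^{-1/2}$. Then
\begin{align*}
S^*BS=I,\qquad S^*AS=\diag(a_1,\ldots,a_d),\qquad
S^*(B\#_tA)S=\diag(a_1^t,\ldots,a_d^t)
\end{align*}
with some $a_i>0$. Put $Y:=S^*CS$. Applied to the columns of $S$,
\eqref{eq:minorant} says that $Y_{ii}\le a_i^t$. By \eqref{eq:Hadamard},
\begin{align*}
\frac{\det C}{\det B}=\det Y\le\prod_{i}Y_{ii}\le\prod_i a_i^t
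=\Big(\frac{\det A}{\det B}\Big)^t .
\end{align*}
If the two ends are equal, then $Y$ is positive definite. Equality in the first
inequality makes $Y$ diagonal, and equality in the second gives $Y_{ii}=a_i^t$.
Hence $C=B\#_tA$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $g(a,b)$ for the value of $G$ on a pair of $1\times1$ matrices $a,b>0$.
Strong tensor multiplicativity gives
\begin{align}\label{eq:hom}
G(aA,bB)=g(a,b)\,G(A,B).
\end{align}

\emph{Step 1: the weight.} Since $G$ is not identically zero, \eqref{eq:hom} gives
$g(1,1)=1$. As $g$ is multiplicative, $g(a,b)g(1/a,1/b)=1$, and so $g>0$. Thus
$h(x,y):=\log g(e^x,e^y)$ is an additive function on $\bR^2$, and
\begin{align*}
h(x,y)\le\max\{x,y\}
\end{align*}
by \eqref{eq:single}. Since $h$ is odd, $|h(x,y)|\le\max\{|x|,|y|\}$. Hence $h$ is
continuous, and therefore linear. The displayed bound at $(-1,0)$, $(0,-1)$ and
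$\pm(1,1)$ shows that the coefficients of $h$ are non-negative and sum to $1$. That
is, $g(a,b)=a^tb^{1-t}$ for some $t\in[0,1]$.

For the next two steps, fix positive definite $d\times d$ matrices $A,B$ and put
$C:=G(A,B)$.

\emph{Step 2: the quadratic form.} Given $v\ne0$, let $a:=\inner{v}{Av}$ and
$b:=\inner{v}{Bv}$. The quadratic forms of $A/a$ and $B/b$ both take the value $1$
at $v$. So \eqref{eq:hom}, and \eqref{eq:single} for the pair $(A/a,B/b)$, give
\begin{align}\label{eq:rescale}
\inner{v}{Cv}=a^tb^{1-t}\,\inner{v}{G(A/a,B/b)v}\le a^tb^{1-t}.
\end{align}
This is \eqref{eq:minorant}.

\emph{Step 3: the determinant.} Let $w\in(\bC^d)^{\otimes d}$ be a non-zero totally
antisymmetric tensor, so that $Z^{\otimes d}w=(\det Z)w$ for every $d\times d$
matrix $Z$. The self-adjoint operators $A^{\otimes d}$ and $B^{\otimes d}$ are then
block diagonal with respect to $\bC w\oplus w^{\perp}$, with first blocks $\det A$
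and $\det B$. Tensor multiplicativity and block additivity give
\begin{align}\label{eq:detid}
(\det C)\,w=C^{\otimes d}w=G(A^{\otimes d},B^{\otimes d})\,w=g(\det A,\det B)\,w .
\end{align}
Thus $\det C=(\det A)^t(\det B)^{1-t}$, and Lemma \ref{lemma:det} yields
$C=B\#_tA$.

For the last assertion, apply this to $(A+I/k,B+I/k)$ and let $k\to\infty$.
\end{proof}

Step 2 is the normalization familiar from the proof of H\"older's inequality.
Neither it nor Lemma \ref{lemma:det} compares different dimensions, and so the
argument also gives a characterization for matrices of one fixed size.

\begin{cor}\label{cor:fixed}
Fix $d\in\bN$ and $t\in[0,1]$. Let $G$ be any map from pairs of positive definite
$d\times d$ matrices to PSD $d\times d$ matrices such that
\begin{align*}
G(aA,bB)=a^tb^{1-t}G(A,B),\qquad \det G(A,B)=(\det A)^t(\det B)^{1-t}
\end{align*}
for all $A,B$ and all $a,b>0$. Whenever $G(A,B)\ne B\#_tA$, some rescaled pair
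$(A',B')=(A/a,B/b)$ has $G(A',B')\not\le pA'+(1-p)B'$ for every $p\in[0,1]$. In
particular, if $G$ obeys the AM-GM inequality, then $G(A,B)=B\#_tA$ for all $A,B$.
\end{cor}
\begin{proof}
If $C=G(A,B)\ne B\#_tA$, then \eqref{eq:minorant} fails at some $v\ne0$ by Lemma
\ref{lemma:det}. With $a,b$ as in Step 2, the equality in \eqref{eq:rescale} gives
$\inner{v}{G(A',B')v}>1=\inner{v}{A'v}=\inner{v}{B'v}$.
\end{proof}

\begin{rem}
The two identities in Corollary \ref{cor:fixed} hold for
$\exp(t\log A+(1-t)\log B)$, and for $(A^{t/(2z)}B^{(1-t)/z}A^{t/(2z)})^z$ and
$(B^{1/z}\#_tA^{1/z})^z$ with $z>0$. The failure of the AM-GM inequality for such
means was studied in \cite{Hiai,FMVW}. By the corollary, every positive definite
pair at which one of them differs from $B\#_tA$ becomes a counterexample after
rescaling.
\end{rem}

\begin{rem}\label{rem:example}
On its own, \eqref{eq:minorant} does not imply $C\le B\#_tA$. Take $t=1/2$,
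$A=\diag(3,1/3)$ and $B=\diag(1/3,3)$, so that $B\#_tA=I$. Let every entry of $C$
be $2/3$, so that $\|C\|=4/3$. With $x=|v_1|^2$ and $y=|v_2|^2$ we nevertheless
have
\begin{align*}
\inner{v}{Cv}^2\le\tfrac49\big(x+y+2\sqrt{xy}\big)^2
\le\tfrac89\big((x+y)^2+4xy\big)\le\inner{v}{Av}\inner{v}{Bv}.
\end{align*}
This is why higher tensor powers return in Section \ref{sec:max}, where no
determinant identity is available for $C$.
\end{rem}

\section{Classical case}
\label{sec:classical}

The proof of Theorem \ref{thm:main} is complete, and we turn to the maximality
theorem. Here there is no function $g$ from which to read off the weight, and it is
supplied by the following lemma instead. The lemma is essentially the two-point
case of \cite[Theorem III.1]{FMVW}, and the passage through rational coefficients
is taken from there.

\begin{lemma}\label{lemma:weight}
Let $\mathcal T\subseteq[0,\infty)^3$. Assume that
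\begin{align}\label{eq:products}
\prod_{i=1}^kc_i\le\max\Big\{\prod_{i=1}^ka_i,\ \prod_{i=1}^kb_i\Big\}
\end{align}
for every finite list of triples $(a_i,b_i,c_i)\in\mathcal T$, with repetitions
allowed. Then there is a $t\in[0,1]$ such that $c\le a^tb^{1-t}$ for all
$(a,b,c)\in\mathcal T$.
\end{lemma}
\begin{proof}
Consider the planar set
\begin{align*}
K:=\Big\{\Big(\log\frac{a+\delta}{c},\,\log\frac{b+\delta}{c}\Big):\
(a,b,c)\in\mathcal T,\ c>0,\ \delta>0\Big\}.
\end{align*}
If $K$ is empty, any $t$ will do. By \eqref{eq:products}, no finite sum of points
of $K$ lies in the quadrant $Q:=(-\infty,0)^2$. Clearing denominators, we see that
no convex combination with rational coefficients lies in $Q$. As $Q$ is open, it
misses the whole convex hull of $K$.

Hence there are a non-zero linear functional $\ell$ and a $\gamma\in\bR$ with
$\ell\le\gamma$ on $Q$ and $\ell\ge\gamma$ on $K$. The first condition forces
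$\gamma$ and both coefficients of $\ell$ to be non-negative, so we may normalize
$\ell(x,y)=tx+(1-t)y$ with $t\in[0,1]$. The second then gives
$c\le(a+\delta)^t(b+\delta)^{1-t}$, and we let $\delta\searrow0$.
\end{proof}

\section{Maximality of the weighted Kubo-Ando geometric means}
\label{sec:max}

We first record the AM-GM inequality in a scaled form. For $z,a,b>0$ and
$t\in[0,1]$ we have $z^t\le a^tb^{1-t}\big(tz/a+(1-t)/b\big)$. Substituting
$(B^{-1/2}AB^{-1/2})^{\otimes n}$ for $z$ and multiplying on both sides by
$(B^{1/2})^{\otimes n}$, we obtain
\begin{align}\label{eq:AMGM}
(B\#_tA)^{\otimes n}\le a^tb^{1-t}
\Big(\frac ta\,A^{\otimes n}+\frac{1-t}{b}\,B^{\otimes n}\Big)
\end{align}
for positive definite $A,B$. It extends to PSD $A,B$ by taking limits.

The next two statements are \cite[Theorems V.1 and V.2]{FMVW}.

\begin{thm}\label{thm:fixedt}
Let $A,B,C$ be PSD $d\times d$ matrices and $t\in[0,1]$. Then $C\le B\#_tA$ if and
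only if
\begin{align}\label{eq:weakGM}
\Tr C^{\otimes n}X\le(\Tr A^{\otimes n}X)^t(\Tr B^{\otimes n}X)^{1-t},
\qquad X\ge0,\quad n\in\bN .
\end{align}
\end{thm}
\begin{proof}
If $C\le B\#_tA$, use \eqref{eq:AMGM} with $a=\Tr A^{\otimes n}X+\delta$ and
$b=\Tr B^{\otimes n}X+\delta$. This gives $\Tr C^{\otimes n}X\le a^tb^{1-t}$, and
\eqref{eq:weakGM} follows as $\delta\searrow0$.

Conversely, assume \eqref{eq:weakGM}. It remains true for $A+\ep I$ and $B+\ep I$,
so it is enough to treat positive definite $A,B$. Both the hypothesis and the
conclusion are unaffected when $Z\mapsto B^{-1/2}ZB^{-1/2}$ is applied to all three
matrices, so we may take $B=I$.

Fix a vector $v$ and write $v^{\otimes n}=\sum_\lambda x_\lambda$, where $\lambda$
runs over the distinct eigenvalues of $A^{\otimes n}$ and
$A^{\otimes n}x_\lambda=\lambda x_\lambda$. Each $\lambda$ is a monomial of degree
$n$ in the $d$ eigenvalues of $A$, so the sum has at most $(n+1)^d$ terms. By
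\eqref{eq:weakGM},
$\inner{x_\lambda}{C^{\otimes n}x_\lambda}\le\lambda^t\|x_\lambda\|^2$. The
Cauchy-Schwarz inequality now gives
\begin{align}\label{eq:pinch}
\inner{v}{Cv}^n=\Big\|\sum_\lambda (C^{\otimes n})^{1/2}x_\lambda\Big\|^2
\le(n+1)^d\sum_\lambda\lambda^t\|x_\lambda\|^2=(n+1)^d\inner{v}{A^tv}^n .
\end{align}
Taking $n$-th roots and letting $n\to\infty$, we get $C\le A^t=I\#_tA$.
\end{proof}

\begin{thm}\label{thm:equiv}
For PSD $d\times d$ matrices $A,B,C$, the following are equivalent:
\begin{enumerate}
\item[(i)] The bound \eqref{eq:sup} holds.
\item[(ii)] For some $p\in[0,1]$, we have
$C^{\otimes n}\le pA^{\otimes n}+(1-p)B^{\otimes n}$ for all $n\in\bN$.
\item[(iii)] The bound \eqref{eq:AM} holds for some $p_n,q_n\ge0$.
\item[(iv)] The bound \eqref{eq:weakGM} holds for some $t\in[0,1]$.
\item[(v)] $C\le B\#_tA$ for some $t\in[0,1]$.
\end{enumerate}
\end{thm}
\begin{proof}
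The set of triples $(\Tr A^{\otimes n}X,\Tr B^{\otimes n}X,\Tr C^{\otimes n}X)$,
with $n\in\bN$ and $X\ge0$, is closed under coordinatewise multiplication, as one
sees by tensoring the operators $X$. So (i) gives \eqref{eq:products} for this set,
and Lemma \ref{lemma:weight} gives (iv). Next, (iv) implies (v) by Theorem
\ref{thm:fixedt}, and (v) implies (ii) by \eqref{eq:AMGM} with $a=b=1$. Clearly
(ii) implies (iii), and (iii) implies (i) by Lemma \ref{lemma:root}.
\end{proof}

If $A$ and $B$ are positive definite and incomparable, then $B^{-1/2}AB^{-1/2}$ has
eigenvalues on both sides of $1$, so its powers are pairwise incomparable. In this
case the maximal PSD solutions of \eqref{eq:sup} are therefore exactly the means
$B\#_tA$, $t\in[0,1]$.

\begin{rem}\label{rem:infinite}
Theorems \ref{thm:fixedt} and \ref{thm:equiv} hold for bounded PSD operators on any
Hilbert space, if $X$ is restricted to finite rank and the limit defining $B\#_tA$
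is taken in the strong topology. Only the count of eigenvalues has to be changed.
After the reduction to $B=I$, we have $2^{-L}I\le A\le2^LI$ for some $L\in\bN$.
Decompose $v^{\otimes n}$ along the spectral subspaces of $A^{\otimes n}$ for the
intervals $[2^k,2^{k+1})$, $|k|\le nL$, a grouping of the spectrum as in \cite{TH}.
The components satisfy
\begin{align*}
\inner{x_k}{C^{\otimes n}x_k}\le2^{(k+1)t}\|x_k\|^2
\le2\inner{x_k}{(A^t)^{\otimes n}x_k},
\end{align*}
so the argument in \eqref{eq:pinch} gives
$\inner{v}{Cv}^n\le2(2nL+1)\inner{v}{A^tv}^n$. An infinite-dimensional extension is
also treated in Section VIII of a later version of \cite{FMVW}.
\end{rem}

We finish with functions that need not be defined on all pairs. The following is
the main assertion of \cite[Theorem V.8]{FMVW}.

\begin{thm}\label{thm:upper}
If a $2$-variable positive operator function $G$ is block superadditive and
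asymptotically individually AM bounded, then there is a $t\in[0,1]$ such that
$G(A,B)\le B\#_tA$ for all $(A,B)\in\dom(G)$.
\end{thm}
\begin{proof}
Let $\mathcal T$ consist of the triples
$(\Tr A^{\otimes n}X,\Tr B^{\otimes n}X,\Tr G(A,B)^{\otimes n}X)$ for all
$(A,B)\in\dom(G)$, $n\in\bN$ and $X\ge0$. Take a finite list of them, arising from
data $(A_i,B_i,n_i,X_i)$ with $A_i,B_i$ acting on $\mathcal H_i$. Put
$A:=\oplus_iA_i$, $B:=\oplus_iB_i$ and $C:=\oplus_iG(A_i,B_i)$. Since
$C\le G(A,B)$, Lemma \ref{lemma:root} shows that \eqref{eq:sup} holds. Apply it
with $n=\sum_in_i$ and $X=\otimes_iX_i$, extended by zero from
$\otimes_i\mathcal H_i^{\otimes n_i}$ to $(\oplus_i\mathcal H_i)^{\otimes n}$. All
three traces factorize, and we obtain \eqref{eq:products}. Lemma
\ref{lemma:weight} gives one $t$ for all of $\mathcal T$, and Theorem
\ref{thm:fixedt} completes the proof.
\end{proof}

Following \cite{FMVW}, we say that $G$ has the \emph{reduction property} if
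$\dom(G)$ is closed under restriction to non-zero common invariant subspaces. We
call $G$ \emph{regular} if for each $(A,B)\in\dom(G)$, the value
$G(A+\ep I,B+\ep I)$ is defined for all small $\ep>0$ and tends to $G(A,B)$ as
$\ep\searrow0$. We can now recover \cite[Theorem VI.7]{FMVW}.

\begin{thm}\label{thm:domain}
Let $G$ be a $2$-variable positive operator function with the reduction property
that is block additive, tensor multiplicative, scalar tensor multiplicative and
asymptotically individually AM bounded. Assume that for every pair of numbers
$a,b>0$ with $(a,b)\in\dom(G)$, we have $G(a,b)>0$ and $(1/a,1/b)\in\dom(G)$. Then
there is a $t\in[0,1]$ such that $G(A,B)=B\#_tA$ for all positive definite pairs in
$\dom(G)$. If $G$ is regular, then this holds on all of $\dom(G)$.
\end{thm}
\begin{proof}
Take $t$ from Theorem \ref{thm:upper}. Let $(A,B)\in\dom(G)$ be positive definite,
and put $a:=\det A$, $b:=\det B$. By the reduction property, the blocks in Step 3
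of the proof of Theorem \ref{thm:main} belong to $\dom(G)$. Hence
$(a,b)\in\dom(G)$, and $\det G(A,B)=G(a,b)$ as in \eqref{eq:detid}. The positive
scalar pairs in $\dom(G)$ form a group, on which $G$ is multiplicative and strictly
positive. Therefore
\begin{align*}
\det G(A,B)=G(1/a,1/b)^{-1}\ge a^tb^{1-t}=\det M,\qquad M:=B\#_tA,
\end{align*}
where the inequality is Theorem \ref{thm:upper} for the pair $(1/a,1/b)$. The same
theorem gives $0\le M^{-1/2}G(A,B)M^{-1/2}\le I$. This matrix has determinant at
least $1$, so it equals $I$. The assertion for regular $G$ follows by taking
limits.
\end{proof}

\section{Conclusion}

For positive definite $A$ and $B$, the mean $B\#_tA$ is the unique matrix of largest
determinant among the PSD solutions of \eqref{eq:minorant}. The hypotheses of
Theorem \ref{thm:main} make $G(A,B)$ such a solution and give it that determinant,
which is all that the characterization requires. The maximality theorem is a
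separate fact, and it follows from planar separation and pinching.

Both arguments rely on diagonalizing two positive definite matrices by a single
congruence. This is in general impossible for three matrices, so our proofs do not
address the multivariate questions raised in \cite{FMVW}. For order-preserving
multivariate means, see \cite{Roy}.

\end{document}
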